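# On the order of the best universal bound for the Gaussian approximation of empirical processes on V.C. classes of dimension at least two

Claude

*Autonomous unpublished manuscript*

## 1) Introduction.

Consider independent observations $\xi_1,\dots,\xi_n$ with arbitrary distributions $P_1,\dots,P_n$ on a measurable space $\mathbf X$, and a countable Vapnik–Červonenkis class $\mathbf F$ of measurable sets. Identify sets with their indicators and write

$$Z_n(f)=\frac1{\sqrt n}\sum_{j=1}^n[f(\xi_j)-P_jf].$$

Denote by $G_n$ the centered Gaussian process with the covariances of $Z_n$, and by $\|\cdot\|$ the uniform norm on $\mathbf F$.

Le Cam [17] bounded the Prokhorov distance between these processes by a function of $n$ and of the size of the class alone. Let $\phi(v,n)$ be the best such function, in his coupling formulation. It is the infimum of the numbers $\varepsilon$ such that, for all classes of V.C. dimension at most $v$ and all $P_j$, some coupling has $\Pr\{\|Z_n-G_n\|>\varepsilon\}\le\varepsilon$. We shall prove that, for all integers $v\ge2$ and $n\ge1$,

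$$\phi(v,n)\asymp\min\{1,\ \sqrt v\,n^{-1/(2v)}\}.\tag{1}$$

Here $\asymp$ means that the ratio lies between two positive absolute constants.

The upper bound comes from a stronger statement, which has the form of the inequality of Komlós, Major and Tusnády [16]. For $v\ge2$ there is a single coupling such that

$$\Pr\Big\{\|Z_n-G_n\|>C\Big(\sqrt v\,n^{-1/(2v)}+\frac x{\sqrt n}\Big)\Big\}\le e^{-x}\quad\text{for all }x\ge0,\tag{2}$$

with $C$ absolute. In the worst case over classes and distributions, (2) has the right order in $v$, $n$ and $x$ simultaneously, for $1\le x\le n$. Note that $x$ carries the factor $n^{-1/2}$, just as it does for a single binomial variable. Thus the error is at most $2C\sqrt v\,n^{-1/(2v)}$ except with probability $\exp\{-\sqrt v\,n^{1/2-1/(2v)}\}$. The construction approximates all the partial sums at once. It also covers bounded classes of functions that satisfy the entropy condition (3) below. The exact order in dimension one is not determined here.

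Polynomial rates for general V.C. classes go back to Dudley and Philipp [9] and Massart [19]. Apart from logarithms, Le Cam's theorem gives the power $1/(8+20v)$ of $1/n$, where $v$ is his V.C. exponent (see Section 8). He also indicates the powers $1/(8+10v)$ and $1/(2+12v)$. Under (3), Berthet and Mason [4] obtain $1/(2+10v)$ for identically distributed observations, and Cattaneo, Masini and Underwood [7] obtain $1/(6+4v)$.

The dyadic constructions of Massart [20], Rio [23] and Cattaneo and Yu [8] reach $n^{-1/(2d)}$ in $\mathbb R^d$, up to logarithms, but they require regularity of both the distribution and the class. Beck [3] showed that this power is optimal for balls. The exponent in (1) is that of Matoušek's bound for combinatorial discrepancy [21].

We embed the observations in a continuous martingale, as do Eldan, Mikulincer and Zhai [10] and Ruan [24] for quadratic costs. The Brownian motion that drives the Gaussian process is then rotated according to the current error. The rotation is governed by a smooth majorant of the maximum, built from power entropies like the potentials of Pesenti and Vladu [22] in discrepancy theory. The main task is to bound the cost of this rotation uniformly over all values of the error.

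Section 2 provides a combinatorial tool for that task. Sections 3 to 6 prove (2), and Section 7 gives the lower bounds. Uncountable classes are discussed in Section 8.

## 2) A bound for Rademacher averages.

Let $\mathcal Q$ be a nonempty set of pairs $(q,r)$ of vectors of $\mathbb R^n$ with $|q_j|\le r_j$ for all $j$. Assume that it is stable under multiplication by positive numbers. For $\sigma>0$, say that $I\subset\{1,\dots,n\}$ is *$\sigma$-shattered* if there are numbers $t_j$ with the following property: for every $\epsilon\in\{-1,1\}^I$, some $(q,r)\in\mathcal Q$ satisfies

$$r_j\le1,\qquad \epsilon_j(q_j-t_j)\ge\sigma\qquad(j\in I).$$

We shall often use the fact that a set of $n$ elements has at most $(en/s)^s$ subsets of size at most $s$, for real $0<s\le n$.

**Theorem 1.** *Let $0<\beta<1$ and $M>0$. Assume that, for every $\sigma>0$, the size $s$ of any $\sigma$-shattered set satisfies $s\sigma^2\le M(s/n)^\beta$. Then, for independent symmetric signs $\epsilon_j$,*

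$$E\sup\Big\{\sum_j\epsilon_jq_j:\ (q,r)\in\mathcal Q,\ \sum_jr_j^2\le1\Big\}\le C(\beta)\sqrt M.$$

The proof starts with an argument of Alon, Hanneke, Holzman and Moran [2], which has been applied to uniform covering numbers in [1], among other places. The different sizes of $r_j$ are then reconciled by Lepski's device of intersecting intervals.

**Proof.** Constants in this proof depend only on $\beta$.

(a) Let $\mathcal H\subset\{-1,*,1\}^n$. Let $\operatorname{sh}(\mathcal H)$ count the sets of coordinates on which $\mathcal H$ exhibits all patterns of signs. Suppose these sets have size at most $s\in(0,n]$. We claim that the stars can be replaced by signs in such a way that at most $\exp\{Cs\log^2(en/s)\}$ different vectors result.

Let $\mathcal H_\pm$ be the subfamilies with the value $\pm1$ at a given coordinate. Then $\operatorname{sh}(\mathcal H)\ge\operatorname{sh}(\mathcal H_+)+\operatorname{sh}(\mathcal H_-)$, since a set counted twice on the right can be enlarged by that coordinate.

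To complete $h\in\mathcal H$, go through the coordinates in order, keeping a current family that is initially $\mathcal H$. At each coordinate write the sign whose subfamily has the larger count, with ties resolved as $+$. If $h$ has the opposite sign, correct the entry and pass to the subfamily that agrees with $h$ there. Each correction at least halves the count. So there are at most $b=s\log_2(en/s)$ corrections. Their positions determine the output and can be chosen in at most $(en/s)^b$ ways. This proves the claim.

(b) We may assume $4M<n$, since the supremum in the theorem is at most $\sqrt n$. Put $\sigma_i=(3/4)^i$ and define $s_i>0$ by

$$s_i\sigma_i^2=4M(s_i/n)^\beta.$$

Both $s_i$ and $s_i\sigma_i^2$ increase geometrically, and $s_0<n$. Let $i^*$ be the first index with $s_i\ge n$. Call *scales* the numbers $\rho=2^bn^{-1/2}$, $b=0,1,\dots$, up to the first one that is at least $1$. Let $i(\rho)$ be the first index with $s_i\ge\rho^{-2}$.

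For $(q,r)\in\mathcal Q$ and $i\le i(\rho)$ we construct vectors $q^{\rho,i}$ such that $|q_j-q_j^{\rho,i}|\le\rho\sigma_i$ whenever $r_j\le\rho$. Start with $q^{\rho,0}=0$.

Given $t=q^{\rho,i}$, label coordinate $j$ with the sign of $q_j-t_j$ if $r_j\le\rho$ and $|q_j-t_j|\ge\rho\sigma_i/2$. Label it with a star otherwise. For fixed $t$, the family of all such label vectors satisfies the assumption of (a) with $s=s_i$. Let $\chi$ be the completed vector and set $q^{\rho,i+1}=t+\rho\sigma_i\chi/4$. Where $r_j\le\rho$ the new error is at most $3\rho\sigma_i/4$, as required.

After stage $i(\rho)$, leave the vector unchanged. Since $\rho\sqrt{s_{i(\rho)}}\ge1$, we have at every stage

$$|q_j-q_j^{\rho,i}|\le e_i(\rho):=\sigma_i(\rho+\rho^2\sqrt{s_i})\qquad\text{if }r_j\le\rho.$$

For $i<i^*$, at most $C\log(en/s_i)$ scales are modified in the passage from $i$ to $i+1$. Hence the entire array of vectors up to stage $i+1$ takes at most $\exp\{Cs_i\log^3(en/s_i)\}$ values.

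(c) Suppose now that $\sum r_j^2\le1$. For each $i$ and $j$ take the smallest scale $\rho$ for which

$$\bigcap_{\rho'\ge\rho}\big[q_j^{\rho',i}-e_i(\rho'),\ q_j^{\rho',i}+e_i(\rho')\big]$$

is nonempty. Let $q^i_j$ be the point of this intersection nearest to zero. The vector $q^i$ is a function of the array, and $q^0=0$.

Let $\rho_j$ be the smallest scale that is at least $r_j$. Then $\sum\rho_j^2\le5$. All the intervals with $\rho'\ge\rho_j$ contain $q_j$, so $|q_j-q_j^i|\le2e_i(\rho_j)$. Consequently $q-q^i$ and $q^{i+1}-q^i$ belong to $C\sigma_i(\mathbb B_2+\sqrt{s_i}\,\mathbb B_1)$, where $\mathbb B_p$ is the unit ball of $\ell_p^n$.

The Rademacher average of a set of $k$ points of $\mathbb B_2$ is at most $\sqrt{2\log k}$. The expectation in the theorem is therefore at most

$$C\sum_{i<i^*}\sigma_i\sqrt{s_i}\,\log^{3/2}\frac{en}{s_i}+C\sigma_{i^*}\sqrt{s_{i^*}}.$$

Since $\sigma_i\sqrt{s_i}=2\sqrt M(s_i/n)^{\beta/2}$, this is at most $C\sqrt M$. ∎

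## 3) Passage to a finite system of chains.

From here to the end of Section 6, $\mathbf F$ is a nonempty countable class of measurable functions with values in $[0,1]$. We assume that there are real numbers $A\ge1$ and $v>1$ such that, for every probability measure $Q$ and every $0<\varepsilon\le1$,

$$\text{each $\varepsilon$-separated subset of $\mathbf F$ in $L_2(Q)$ has at most }(A/\varepsilon)^{2v}\text{ elements}.\tag{3}$$

For sets of V.C. dimension at most $v$, Haussler [13] gives the bound $e(v+1)(2e/\varepsilon^2)^v$. Thus (3) holds for them with $A=2e$.

Fix $\theta>0$ with $1-1/v\ge\theta$. **The letters $C,c$ denote positive constants that depend only on $A$ and $\theta$.** Put

$$J=\sqrt v\,n^{1/2-1/(2v)},\qquad \beta=\theta/40.$$

Call a random variable $X$ *admissible* if $\Pr\{X>C(J+x)\}\le e^{-x}$ for all $x\ge0$. Since $J\ge1$, a sum of two admissible variables is admissible. So is any $X$ with $Ee^{cX}\le e^{CJ}$.

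By adding observations we may assume that $n$ is a power of two. This multiplies $J$ by at most $\sqrt2$. When $n>v$, put $N=n/v$ and $L=v\log(eN)$. Since $1\le v^{1/v}\le2$,

$$\tfrac12N^{\theta/2}\le J/v\le N^{1/2},\qquad LN^\beta\le CJ.\tag{4}$$

Regard $P_j$ as a measure on the $j$th copy of $\mathbf X$ in $\{1,\dots,n\}\times\mathbf X$. A $P_j$-*bridge* is a centered Gaussian process with covariance $P_jfg-P_jf\,P_jg$. For independent $P_j$-bridges $Y_j$ and a function $g$ on the product space, write

$$S(g)=\sum_j[g(j,\xi_j)-P_jg],\qquad G(g)=\sum_jY_j(g(j,\cdot)).$$

We want to couple $S$ and $G$ on the class $\mathbf F'$ of functions $1_{[1,i]}(j)f(x)$, with $0\le i\le n$ and $f\in\mathbf F$. Its covering numbers in any $L_2(Q)$ are at most $(C/\varepsilon)^{4v}$.

**Lemma 1.** *If $n\le v$, the suprema of $|S|$ and $|G|$ over $\mathbf F'$ are admissible. If $n>v$, the same is true of their suprema over*

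$$\mathbf R=\Big\{g\in\mathbf F'-\mathbf F':\ \sum_jP_jg^2\le4J\Big\}.$$

**Proof.** Let $X$ be one of these suprema and $\sigma^2$ the largest variance involved. Gaussian concentration [6], or Talagrand's inequality for non-identical distributions [15], gives

$$\Pr\{X>C(EX+\sigma\sqrt x+x)\}\le e^{-x}.$$

It therefore suffices to bound $\sigma^2$ and $EX$ by $CJ$. If $n\le v$, then $\sigma^2\le n\le\sqrt{vn}\le2J$. Symmetrization and Dudley's entropy bound give $EX\le C\sqrt{vn}$.

Let $n>v$. Dudley's bound gives $E\sup_{\mathbf R}|G|\le C\sqrt{JL}\le CJ$. Put $\alpha=E\sup_{\mathbf R}|\sum\epsilon_jg(j,\xi_j)|$ and $U=\sup_{\mathbf R}\sum g(j,\xi_j)^2$. The same bound, applied conditionally, gives $\alpha\le CE\sqrt{(U+J)L}$. Symmetrization and contraction give $EU\le4J+8\alpha$. Hence $\alpha\le CJ$, and $E\sup_{\mathbf R}|S|\le2\alpha$. ∎

For $n\le v$ any coupling will therefore do. Assume from now on that $n>v$.

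Put $\varepsilon_k=2^{-k}n^{-1/(2v)}$, so that $n\varepsilon_k^2=4^{-k}J^2/v$. Let $K$ and $K'$ be the least nonnegative integers with $4^K\ge J/v$ and $n2^{-K'}\le J$. Then

$$4^K\le4J/v,\qquad J/4\le n\varepsilon_K^2\le J,\qquad 2^{K'}\le4N.\tag{5}$$

Take a maximal $\varepsilon_K$-separated subset $\mathbf F_0$ of $\mathbf F$ for the average of the $P_j$ on $\mathbf X$. Let $\mathbf L$ be the family of functions $\pm1_{[1,i]}f$, where $f\in\mathbf F_0$ and $i\in[0,n]$ is a multiple of $n2^{-K'}$. Each member of $\mathbf F'$ differs from a member of $\mathbf L$ by an element of $\mathbf R$. So it is enough to couple the processes on $\mathbf L$.

A *block* of level $l\le K'$ is one of the $2^l$ consecutive intervals of length $n2^{-l}$ in $\{1,\dots,n\}$. For a block $B$ and $k<K$, take a maximal $\varepsilon_k$-separated subset $\mathbf F_{B,k}$ of $\mathbf F_0$ for the average of the $P_j$, $j\in B$. Put $\mathbf F_{B,K}=\mathbf F_0$. To each $f\in\mathbf F_{B,k}$ assign an element $f^-\in\mathbf F_{B,k-1}$ within distance $\varepsilon_{k-1}$. For $k=0$ put $f^-=0$.

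The functions $a=\pm1_B(f-f^-)$, with $B$ of level $l$ and $f\in\mathbf F_{B,k}$, will be called *links*. They form a family $\mathbf D_{k,l}$. Links with different labels are regarded as different.

The binary expansion of $i$ shows that every $g\in\mathbf L$ is a sum of links, with at most one from each $\mathbf D_{k,l}$. Fix these expansions and discard the unused links. By (3),

$$|\mathbf D_{k,l}|\le2^{l+1}n(A2^k)^{2v}.\tag{6}$$

By (4) and (5), $n(A2^K)^{2v}=(A/\varepsilon_K)^{2v}\le(8A^2N)^v$. Thus $|\mathbf L|$ and the total number of links are at most $e^{CL}$.

Finally, partition $\mathbf X$ into finitely many measurable cells on which each $f\in\mathbf F_0$ varies by at most $1/n$. Move the mass of every cell to one of its points. For $g\in\mathbf L$ this changes $S(g)$ by at most $2$. It changes $G(g)$ by a Gaussian variable of variance at most $1/n$. The largest of these changes is admissible.

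A coupling for the modified measures lifts to the original ones. One draws each $\xi_j$ from its conditional law in its cell, and one draws the bridges from their conditional law given their values on the cells.

We may thus assume that the $P_j$ live on a finite set $\mathbf X_0$. Before the modification a link with $k\ge1$ satisfied $\sum_jP_ja^2\le n\varepsilon_{k-1}^2$. After it, by (5),

$$\sum_jP_ja^2\le 2n\varepsilon_{k-1}^2+8/n\le40\cdot4^{-k}J^2/v\qquad(a\in\mathbf D_{k,l},\ k\ge1).\tag{7}$$

Signed measures on $\{1,\dots,n\}\times\mathbf X_0$ will be treated as Euclidean vectors. We write $u(g)$ for the integral of $g$ with respect to $u$. In particular $S$ is a random vector. Its covariance matrix will be called $\Sigma$.

## 4) A smooth majorant of the maximum.

For a vector $p$ indexed by $\mathbf L$, let $p_a$ be the sum of the $p_g$ over those $g$ whose expansion contains the link $a$. If $p$ is a probability vector, the sum of the $p_a$ over each $\mathbf D_{k,l}$ is at most $1$. Put

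$$\gamma=\beta/v,\qquad \lambda_a=2^{k+2\beta l}\,v/J\quad(a\in\mathbf D_{k,l}).$$

For a signed measure $D$ define

$$\Phi(D)=\max_p\Big\{\sum_gp_gD(g)-\sum_gp_g\log p_g+\sum_a\frac{n^{-\gamma}p_a^{1-\gamma}}{\gamma(1-\gamma)\lambda_a}\Big\},$$

where the maximum is over probability vectors. The power terms will account for the first term of (2), and the Shannon entropy for the second. Write also

$$g_p=\sum_gp_g\,g,\qquad h_a=\lambda_ap_a(np_a)^\gamma.$$

**Lemma 2.** *The function $\Phi$ is smooth and convex. It satisfies $\Phi(D)\ge\max_{\mathbf L}|D(g)|$ and $\Phi(0)\le CJ$. Put*

$$H_D=\nabla^2\Phi(D)+\nabla\Phi(D)\nabla\Phi(D)^{\mathsf T}.$$

*If $p$ is the maximizer at $D$, then for every $u$*

$$u^{\mathsf T}H_Du\le\sum_gp_gu(g)^2,\tag{8}$$

$$u^{\mathsf T}H_Du\le u(g_p)^2+\sum_ah_au(a)^2.\tag{9}$$

**Proof.** Convexity and the lower bound are immediate. By concavity and (6), the sum of $n^{-\gamma}p_a^{1-\gamma}$ over $\mathbf D_{k,l}$ is at most $(|\mathbf D_{k,l}|/n)^\gamma\le C2^{2\beta k+\beta l}$. Hence

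$$\Phi(0)\le CL+CJ\sum_{k,l}2^{-(1-2\beta)k-\beta l}\le CJ.$$

All the terms being maximized are concave in $p$. The Shannon term has a negative definite Hessian and an infinite inward derivative at the boundary. So the maximizer is unique and interior. By the implicit function theorem it is a smooth function of $D$. Differentiation gives $\langle\nabla\Phi,u\rangle=u(g_p)$ and

$$u^{\mathsf T}\nabla^2\Phi\,u=\max_{\sum w_g=0}\Big\{2\sum_gw_gu(g)-\sum_g\frac{w_g^2}{p_g}-\sum_a\frac{w_a^2}{h_a}\Big\}.$$

Without the last sum, the maximum is the variance of $u(g)$ under $p$. This gives (8). For (9), drop the middle sum and use $\sum_gw_gu(g)=\sum_aw_au(a)$. ∎

Now fix a system $z$ of $n$ pairs $(x_j,y_j)$ of points of $\mathbf X_0$. Put

$$u_j=\delta_{(j,x_j)}-\delta_{(j,y_j)},\qquad \tilde g(j)=u_j(g).$$

Thus $|\tilde g|\le1$ for $g\in\mathbf L$, and $|\tilde a|\le2$ for links. Let $\Lambda\ge0$ be such that

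$$\sum_j\tilde a(j)^2\le160\cdot4^{-k}J^2/v+4\Lambda\qquad(a\in\mathbf D_{k,l},\ k\ge1),\tag{10}$$

and put $M=J+\Lambda N^{-\beta}$. For a set $I$ of indices, $L_2(I)$ and $L_1(I)$ refer to the uniform probability measure on $I$.

**Lemma 3.** *Let $|I|=s$ and let $m$ be real with $L\le m\le s$. There is a list of at most $e^{Cm}$ subspaces of $L_2(I)$, each of dimension at most $Cm$, with the following property. For every probability vector $p$, some $\mathcal E$ in the list satisfies*

$$\operatorname{dist}(\tilde g_p,\mathcal E)^2+\sum_ah_a\operatorname{dist}(\tilde a,\mathcal E)^2\le\frac{CM}m\Big(\frac mn\Big)^\beta.\tag{11}$$

**Proof.** Put $\rho=n/m$, so that $1\le\rho\le N$. The space $\mathcal E$ will be spanned by three collections of functions.

(a) The first comes from Maurey's sampling argument. Draw $\lceil m/L\rceil$ members of $\mathbf L$ independently with distribution $p$. For some outcome, the average of the corresponding $\tilde g$ is within $\sqrt{L/m}$ of $\tilde g_p$. Include this average. There are at most $e^{Cm}$ possibilities for it. By (4),

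$$m\operatorname{dist}(\tilde g_p,\mathcal E)^2\le L\le CJ\rho^{-\beta}.$$

(b) The second collection does not depend on $p$. Let $B$ be a block of level $l$ with $s_B=|I\cap B|>0$, and put $m_B=2^{-\beta l}ms_B/s$. Let $Q_B$ be the empirical measure of the $2s_B$ points $x_j,y_j$, $j\in I\cap B$.

If $\varepsilon=Am_B^{-1/(2v)}$ is at most $1$, take a maximal $\varepsilon$-separated subset of $\mathbf F$ in $L_2(Q_B)$. It has at most $m_B$ elements $f$. Include the functions $\widetilde{1_Bf}$. If $\varepsilon>1$, include nothing. Altogether at most $m\sum_l2^{-\beta l}\le Cm$ functions are included.

In either case, for every $f\in\mathbf F$, the squared distance from $\widetilde{1_Bf}$ to $\mathcal E$ is at most $4\varepsilon^2s_B/s$. Also $ms_B/s\le n\min(\rho^{-1},2^{-l})$. So a link on $B$ satisfies

$$m\operatorname{dist}(\tilde a,\mathcal E)^2\le C2^{\beta l}(ms_B/s)^{1-1/v}\le C2^{\beta l}\frac{J^2}v\min(\rho^{-\theta},2^{-\theta l}).$$

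Links on blocks that miss $I$ vanish on $I$. For $k\ge1$ the left side is also bounded by the right side of (10), because $m\le s$. Take the geometric mean of $\rho^{-\theta}$, $2^{-\theta l}$ and $4^{-k}$ with weights $1/8$, $1/8$ and $3/4$. For all $k\ge0$ and $a\in\mathbf D_{k,l}$ we obtain

$$m\operatorname{dist}(\tilde a,\mathcal E)^2\le C\frac{J^2}v\rho^{-5\beta}2^{-4\beta l-3k/2}+4\Lambda.\tag{12}$$

(c) Put $m_{k,l}=m/(v\rho2^{k+l})$. Include $\tilde a$ for every $a\in\mathbf D_{k,l}$ with $p_a>1/m_{k,l}$. There are at most $m_{k,l}$ such links. By (6), the logarithm of the number of ways to choose them is at most

$$m_{k,l}\log\big[2ev\rho^22^{k+2l}(A2^k)^{2v}\big]\le Cm(1+k+l)2^{-k-l}.$$

Summing over $k$ and $l$ gives the asserted bounds on the dimension and on the length of the list.

For the links of $\mathbf D_{k,l}$ that were not included, the sum of the $h_a$ is at most

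$$\frac vJ\,2^{k+2\beta l}\big(v\rho^22^{k+l}\big)^{\beta/v}\le\frac{2v}J\,\rho^{2\beta}2^{(1+\beta)k+3\beta l}.$$

Multiply by (12) and sum over $k\le K$ and $l\le K'$. This yields

$$m\sum_ah_a\operatorname{dist}(\tilde a,\mathcal E)^2\le CJ\rho^{-3\beta}+C\Lambda\,\frac vJ\,2^{(1+\beta)K}\rho^{2\beta}2^{3\beta K'}.$$

By (4) and (5),

$$\frac vJ\,2^{(1+\beta)K}\le C(v/J)^{3/8}\le CN^{-7\beta},\qquad \rho^{2\beta}2^{3\beta K'}\le CN^{5\beta}.$$

The term containing $\Lambda$ is thus at most $C\Lambda N^{-\beta}\rho^{-\beta}$, and (11) follows. ∎

Let $\mathcal Q(z)$ be the set of pairs $(q,r)$ of the form

$$q_j=\langle V_j,\Theta V_j\rangle,\qquad r_j=|\Theta V_j|,\qquad V_j=H_D^{1/2}u_j,\tag{13}$$

where $D$ is arbitrary and $\Theta$ is an arbitrary symmetric matrix. By (8), $|V_j|\le1$, so $|q_j|\le r_j$. Put

$$R(\epsilon,z)=\sup\Big\{\sum_j\epsilon_jq_j:\ (q,r)\in\mathcal Q(z),\ \sum_jr_j^2\le1\Big\}.$$

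**Lemma 4.** *Let $n'$ be the number of indices with $x_j\ne y_j$. Then*

$$[E_\epsilon R(\epsilon,z)]^2\le C(J+\Lambda N^{-\beta})(n'/n)^\beta.$$

**Proof.** The other indices have $q_j=r_j=0$. By Theorem 1, applied to the $n'$ remaining coordinates, it suffices to prove that a $\sigma$-shattered set $I$ of size $s$ satisfies

$$s\sigma^2\le CM(s/n)^\beta.\tag{14}$$

Note first that (4) implies

$$m\le CJ(m/n)^\beta\qquad(0<m\le L).\tag{15}$$

Let $\eta\in(0,1)$ be a small constant, to be fixed at the end. Until then, constants do not depend on it. If $\eta s<L$, then (15) and $\sigma\le1$ give (14) with constant $C/\eta$. So assume $\eta s\ge L$, and put

$$m_i=\eta s2^{-i},\qquad \nu^2=\frac{M(s/n)^\beta}{\eta s}.$$

Let $i_0$ be the first index with $m_i<L$.

Take $(q,r)$ as in (13) with $r\le1$ on $I$. On $I$, the vector $q$ is the diagonal of the symmetric kernel $\kappa(j,j')=\langle V_j,\Theta V_{j'}\rangle$. Regard kernels as integral operators on $L_2(I)$, with trace norm $\|\cdot\|_*$. The $L_1(I)$ norm of the diagonal is at most the trace norm. A kernel $\langle U_j,U'_{j'}\rangle$ has trace norm at most $\|U\|_{L_2(I)}\|U'\|_{L_2(I)}$. In particular $\|\kappa\|_*\le1$.

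By (9) there is a linear contraction $O$ such that $V_j=OU_j$, where

$$U_j=\big(\tilde g_p(j),\ (\sqrt{h_a}\,\tilde a(j))_a\big).$$

Hence $\kappa(j,j')=\langle U_j,O^{\mathsf T}\Theta V_{j'}\rangle$, and the second factor has length at most $1$ on $I$. If $\Pi$ is the orthogonal projection on a subspace $\mathcal E$, it follows that $\|(1-\Pi)\kappa\|_*^2$ is at most the left side of (11). Since $\kappa$ is symmetric,

$$\|\kappa-\Pi\kappa\Pi\|_*\le2\|(1-\Pi)\kappa\|_*.$$

For $i<i_0$ choose $\mathcal E_i$ by Lemma 3 with $m=m_i$. Put $\mathcal E_{i_0}=\{0\}$. Let $\kappa_i=\Pi_i\kappa\Pi_i$, where $\Pi_i$ projects on $\mathcal E_i$. Then

$$\|\kappa-\kappa_i\|_*\le C\nu2^{(1-\beta)i/2}\qquad(0\le i\le i_0).\tag{16}$$

For $i=i_0$ this follows from (15).

Write $\kappa_i-\kappa_{i+1}=\sum_k\alpha_k\,e_k\otimes e_k$, with orthonormal $e_k\in\mathcal E_i+\mathcal E_{i+1}$. For independent standard normal variables $\zeta_k$, form the product of functions

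$$\Big(\sum_k\sqrt{|\alpha_k|}\,\zeta_ke_k\Big)\Big(\sum_k\operatorname{sign}(\alpha_k)\sqrt{|\alpha_k|}\,\zeta_ke_k\Big).$$

Its expectation is the diagonal of $\kappa_i-\kappa_{i+1}$. Its standard deviation at $j$ is at most $\sqrt2\sum_k|\alpha_k|e_k(j)^2$. Hence some average of $b_i$ such products is within $\sqrt{2/b_i}\,\|\kappa_i-\kappa_{i+1}\|_*$ of that diagonal in $L_1(I)$.

Take $b_i=\lceil2^{(1-\beta/2)i}\rceil$, and let $\hat q$ be the sum of these averages over $i<i_0$. By (16),

$$\|q-\hat q\|_{L_1(I)}\le C\nu\Big(1+\sum_i2^{-\beta i/4}\Big)\le C_1\nu.$$

There are at most $e^{C\eta s}$ choices for the sequence $(\mathcal E_i)$. For each of them, the $\hat q_j$ are polynomials of degree at most two in

$$d\le C\sum_ib_im_i\le C\eta s$$

real variables. Warren's theorem, in the form given in [12], says that $s$ polynomials of degree at most two in $d\le s$ variables produce at most $(16es/d)^d$ vectors of signs in $\{-1,0,1\}^s$.

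Suppose that $I$ is $\sigma$-shattered, with thresholds $t_j$, and that $\sigma\ge10C_1\nu$. Then every $\epsilon\in\{-1,1\}^I$ agrees with some vector $(\operatorname{sign}(\hat q_j-t_j))_j$ outside a set of at most $s/10$ indices. For small $\eta$ this gives

$$2^s\le e^{C\eta s}(C/\eta)^{C\eta s}(10e)^{s/10}.$$

Since $(10e)^{1/10}<2$, the inequality fails if $\eta$ is a sufficiently small constant. Hence $\sigma<10C_1\nu$, which is (14). ∎

## 5) The covariance of a Wright–Fisher embedding.

For positive semidefinite matrices $a,b$, let $W(a,b)$ be the quadratic Wasserstein distance between $\mathcal N(0,a)$ and $\mathcal N(0,b)$. For matrices $\Gamma,\Gamma'$ of the same shape one has [5]

$$W(\Gamma\Gamma^{\mathsf T},\Gamma'\Gamma'^{\mathsf T})=\min_{O\text{ orthogonal}}\|\Gamma-\Gamma'O\|_{\rm HS}.\tag{17}$$

**Lemma 5.** *With the supremum taken over symmetric matrices,*

$$W(a,b)^2\le4\sup_\Theta\big\{\operatorname{tr}\Theta(a-b)-\operatorname{tr}\Theta^2(a+b)\big\}.$$

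**Proof.** Work on the range of $a+b$. There the equation $\Theta(a+b)+(a+b)\Theta=a-b$ has a symmetric solution. Put $\tau=\operatorname{tr}\Theta^2(a+b)$. Then $\operatorname{tr}\Theta(a-b)=2\tau$, so the supremum is at least $\tau$.

Let $X\sim\mathcal N(0,a)$ and $X'\sim\mathcal N(0,b)$ be independent. The equation says that $(1-\Theta)X+\Theta X'$ and $(1+\Theta)X'+\Theta X$ have the same covariance, hence the same law. They are at $L_2$ distance $\sqrt\tau$ from $X$ and $X'$ respectively. Thus $W(a,b)\le2\sqrt\tau$. ∎

Define

$$\Delta(a,b)=\sup_DW\big(H_D^{1/2}aH_D^{1/2},\ H_D^{1/2}bH_D^{1/2}\big).$$

This is finite by (8). It satisfies the triangle inequality, and $\Delta(ta,tb)=\sqrt t\,\Delta(a,b)$.

Let $\mu_{j,t}$, $j=1,\dots,n$, be independent Wright–Fisher diffusions on the simplex of probability vectors on $\mathbf X_0$, started at the $P_j$ (see [11], Chapters 8 and 10). They are weak solutions of

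$$d\mu_{j,t}(x)=\sum_{y\ne x}\sqrt{\mu_{j,t}(x)\mu_{j,t}(y)}\ dw_t^{j,x,y},$$

where the Brownian motions satisfy $w^{j,x,y}=-w^{j,y,x}$ and are otherwise independent. Realize them on a product space, with the product filtration $(\mathcal F_t)$. Each $\mu_{j,t}$ is a martingale. By Itô's formula, so is $e^t\mu_{j,t}(x)\mu_{j,t}(y)$ for $x\ne y$.

Place $\mu_{j,t}$ on the $j$th copy of $\mathbf X_0$ and put $S_t=\sum_j(\mu_{j,t}-P_j)$. Then $dS_t=\Gamma_t\,dw_t$, where $w$ is a standard Brownian motion and $\Gamma_t$ is a bounded continuous matrix process. Put $\Sigma_t=\Gamma_t\Gamma_t^{\mathsf T}$.

Given $\mathcal F_t$, draw all the points $x_j,y_j$ independently, those with index $j$ from $\mu_{j,t}$. With $u_j$ as in Section 4,

$$\Sigma_t=\tfrac12\sum_jE[u_ju_j^{\mathsf T}\mid\mathcal F_t],\qquad \Sigma_0=\Sigma,\qquad E[\Sigma_{t+\tau}\mid\mathcal F_t]=e^{-\tau}\Sigma_t.\tag{18}$$

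Let $T=\lceil\log(eN)\rceil$. Note that $T\le CJ$.

**Lemma 6.** *The variable $\int_0^T\Delta(\Sigma_t,e^{-t}\Sigma)^2\,dt$ is admissible.*

**Proof.** For an integer $0\le i<T$ and $0<\tau\le1$, put

$$X_i(\tau)=\Delta(\Sigma_{i+\tau},e^{-\tau}\Sigma_i)^2.$$

Write $E_i$ for expectation given $\mathcal F_i$. Draw a system $z$ of pairs as above, at time $t=i+\tau$. Its $n$ pairs are independent, both unconditionally and given $\mathcal F_i$. Let $z'$ have the same conditional law given $\mathcal F_i$, and be conditionally independent of $(\mathcal F_t,z)$.

Lemma 5 and (18) give

$$X_i(\tau)\le2E\Big[\sup_{D,\Theta}\sum_j(q_j-q_j'-r_j^2-r_j'^2)\ \Big|\ \mathcal F_t\Big],$$

where the primed quantities are computed from $z'$ by (13).

We symmetrize while keeping the quadratic terms, as in [18]. Exchanging the $j$th pairs of $z$ and $z'$ changes the sign of $q_j-q_j'$ and preserves $r_j^2+r_j'^2$. By Jensen's inequality and convexity, for $c>0$,

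$$E_ie^{cX_i(\tau)}\le E_i\exp\Big\{4c\sup_{\mathcal Q(z)}\sum_j(\epsilon_jq_j-r_j^2)\Big\}=E_ie^{cR(\epsilon,z)^2}.$$

The equality holds because $\mathcal Q(z)$ is a cone.

The function $R(\cdot,z)$ is nonnegative, convex and $1$-Lipschitz. Hence $\Pr_\epsilon\{R>E_\epsilon R+y\}\le e^{-y^2/8}$ for $y\ge0$ ([6], Theorem 6.10). For $c\le1/32$ it follows that

$$E_ie^{cX_i(\tau)}\le2E_i\exp\{2c(E_\epsilon R)^2\}.\tag{19}$$

Consider the variable $n'$ and the variables $\frac14\sum_j\tilde a(j)^2$, one for each link. Each of these variables $U$ is a sum of independent terms with values in $[0,1]$. Therefore $Ee^{U-2EU}\le1$. Let $\Lambda_i$ be the largest of the numbers $(U-2EU)_+$. Then

$$Ee^{\Lambda_i}\le e^{CL}.$$

We have $E\tilde a(j)^2=2e^{-t}\operatorname{Var}_{P_j}(a)$. So (7) shows that (10) holds with $\Lambda=\Lambda_i$. Also $n'\le\min(n,\,2ne^{-i}+\Lambda_i)$. Finally,

$$J(\Lambda_i/n)^\beta\le(J+\Lambda_i)(J/n)^\beta\le(J+\Lambda_i)N^{-\beta/2},\qquad N^{-\beta/2}\le C/T.$$

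Lemma 4 now gives

$$(E_\epsilon R)^2\le C\big[Je^{-\beta i}+(J+\Lambda_i)/T\big].$$

For small enough $c$, (19) and Jensen's inequality yield

$$b_i:=E_ie^{cX_i(\tau)}\le2\exp\{Je^{-\beta i}+J/T\}\,(E_ie^{\Lambda_i})^{1/T}.$$

By Hölder's inequality, $E\prod_{i<T}b_i\le e^{CJ}$. Since $X_i(\tau)$ is $\mathcal F_{i+1}$-measurable, the product $\prod_{i<T}e^{cX_i(\tau)}/b_i$ has expectation one. The Cauchy–Schwarz inequality then gives

$$E\exp\Big\{\frac c2\sum_{i<T}X_i(\tau)\Big\}\le e^{CJ}\qquad(0<\tau\le1).\tag{20}$$

Put $\delta_t=\Delta(\Sigma_t,e^{-t}\Sigma)$. Then $\delta_0=0$ and

$$\delta_{i+\tau}\le X_i(\tau)^{1/2}+e^{-\tau/2}\delta_i.$$

The case $\tau=1$ shows that $\sum_{i<T}\delta_i^2\le C\sum_{i<T}X_i(1)$. Therefore

$$\int_0^T\delta_t^2\,dt\le C\sum_{i<T}X_i(1)+2\int_0^1\sum_{i<T}X_i(\tau)\,d\tau.$$

Both terms are admissible, by (20) and Jensen's inequality. ∎

## 6) An exponential bound on the coupling error.

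The preceding lemmas combine to give the main result.

**Theorem 2.** *Let $\mathbf F$ be a countable class of measurable functions with values in $[0,1]$ that satisfies (3), with $1-1/v\ge\theta>0$. Let $P_1,\dots,P_n$ be arbitrary probability measures. There is a probability space carrying variables $\xi_j$ and processes $Y_j$ such that*

1) *the $\xi_j$ are independent with laws $P_j$, and the $Y_j$ are independent $P_j$-bridges;*

2) *for every $x\ge0$,*

$$\Pr\Big\{\max_{i\le n}\sup_{f\in\mathbf F}\Big|\sum_{j\le i}[f(\xi_j)-P_jf-Y_j(f)]\Big|>C\big(\sqrt v\,n^{\frac12-\frac1{2v}}+x\big)\Big\}\le e^{-x}.$$

*The constant $C$ depends only on $A$ and $\theta$. For classes of sets of V.C. dimension at most $v$, where $v\ge2$, it is an absolute constant.*

**Proof.** By Section 3 it suffices, for $n>v$ and a finite sample space, to couple $S$ with $G\sim\mathcal N(0,\Sigma)$ so that $\max_{\mathbf L}|(S-G)(g)|$ is admissible.

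For a predictable process $O_t$ of orthogonal matrices, put

$$\bar G_t=\int_0^te^{-s/2}\Gamma_0O_s\,dw_s,\qquad D_t=S_t-\bar G_t.$$

By Lévy's characterization, $\int O\,dw$ is a Brownian motion. So $\bar G_T\sim\mathcal N(0,(1-e^{-T})\Sigma)$ for every choice of $O_t$. Write

$$\ell_t(H,O)=\|H^{1/2}(\Gamma_t-e^{-t/2}\Gamma_0O)\|_{\rm HS}^2.$$

We shall choose $O_t$ so that

$$\ell_t(H_{D_t},O_t)\le\Delta(\Sigma_t,e^{-t}\Sigma)^2+1\qquad(0<t\le T).\tag{21}$$

The matrices $H_D$ and $\Gamma_t$ range over bounded sets. Hence there is a finite set of orthogonal matrices on which the minimum of $\ell_t(H_D,\cdot)$ is always attained to within $1/2$. There is also an $\eta>0$ such that a change of norm at most $\eta$ in $H$ changes $\ell_t(H,O)$ by at most $1/2$.

Start with $t_0=0$. After time $t_i$, let $O_t$ be the first minimizer of $\ell_t(H_{D_{t_i}},\cdot)$ in the finite set. Use this rule up to the first time $t_{i+1}$ at which $\|H_{D_t}-H_{D_{t_i}}\|=\eta$.

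These stopping times cannot accumulate in $[0,T]$. Indeed, take $O_t$ to be the identity from their limit onwards. Then $D_t$ is the stochastic integral of a bounded predictable process, so $H_{D_t}$ is continuous. Inequality (21) now follows from (17).

Let $U_t=\int_0^t\langle\nabla\Phi(D_s),dD_s\rangle$. Itô's formula and the definition of $H_D$ give

$$\Phi(D_T)=\Phi(0)+\frac12\int_0^T\ell_t(H_{D_t},O_t)\,dt+\Big(U_T-\frac12\langle U\rangle_T\Big).$$

The first term is at most $CJ$ by Lemma 2. The second is admissible by (21) and Lemma 6. The exponential of the third has expectation at most one, so it too is admissible. By Lemma 2, $\max_{\mathbf L}|D_T(g)|$ is admissible.

To finish, draw the $\xi_j$ from the $\mu_{j,T}$, independently given $\mathcal F_T$. They are independent and have laws $P_j$. Put $G=\bar G_T+e^{-T/2}G'$, where $G'\sim\mathcal N(0,\Sigma)$ is independent of everything else. Then $G\sim\mathcal N(0,\Sigma)$ and

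$$S-G=D_T+(S-S_T)-e^{-T/2}G'.$$

For $g\in\mathbf L$, the variable $(S-S_T)(g)$ is a sum of independent centered terms bounded by $1$. Its variance, like that of $e^{-T/2}G'(g)$, is at most $ne^{-T}\le v\le2J$. Apply Bernstein's inequality and the Gaussian tail bound, and sum over the at most $e^{CL}$ elements of $\mathbf L$. The maxima of both remainders are admissible.

For classes of sets take $A=2e$ and $\theta=1/2$. ∎

Inequality (2) follows on taking $i=n$ and dividing by $\sqrt n$.

## 7) The order of the Prokhorov distance.

Let $\psi(v,n,x)$ be the infimum of the numbers $t$ such that, for all countable classes of sets of V.C. dimension at most $v$ and all $P_1,\dots,P_n$, some coupling has $\Pr\{\|Z_n-G_n\|>t\}\le e^{-x}$.

**Theorem 3.** *For all integers $v\ge2$ and $n\ge1$, and all $1\le x\le n$,*

$$\psi(v,n,x)\asymp\sqrt v\,n^{-1/(2v)}+\frac x{\sqrt n},\qquad \phi(v,n)\asymp\min\{1,\sqrt v\,n^{-1/(2v)}\},$$

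*with absolute constants. The lower bounds already hold for finite classes and identically distributed observations.*

**Proof.** The upper bound for $\psi$ is (2). For $\phi$, take $x=\log n$ in (2) and note that $n^{-1/2}\log n\le2n^{-1/4}\le2n^{-1/(2v)}$.

For the lower bounds we use Pólya's inequality $\Pr\{|\zeta|>y\}\ge\frac12e^{-2y^2/\pi}$, valid for a standard normal $\zeta$ and $y\ge0$.

(a) As in Beck's approach [3], we compare the number of possible empirical measures with a Gaussian small ball probability. Let $b$ be a large absolute constant, and let $q$ be a power of two in $[bn^{1/v},2bn^{1/v}]$. Let $\mathbf X$ be the projective space of dimension $v$ over the field with $q$ elements, with the uniform distribution. Let $\mathbf F$ be the class of its hyperplanes.

A shattered set is linearly independent, because each of its points is omitted by a hyperplane that contains the others. It also lies in a hyperplane. So the V.C. dimension is at most $v$.

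There are $m=1+q+\dots+q^v$ points and equally many hyperplanes. One hyperplane has $q^{v-1}$ points outside any other. The sum of the indicators of all the hyperplanes is constant. These facts determine the covariance of $G_n$, which can therefore be represented as

$$G_n(h)=\sigma(\zeta_h-\bar\zeta),\qquad \sigma^2=q^{v-1}/m\ge1/(2q).$$

Here the $\zeta_h$ are independent standard normal variables and $\bar\zeta$ is their mean.

Put $\rho=m/n\ge b^v$ and $t=\frac12\sqrt{\log\rho}$. For large $b$ we have $t\ge1$, so $\Pr\{|\bar\zeta|\le t\}\ge1/2$. Since $\bar\zeta$ is independent of $G_n$,

$$\Pr\{\|G_n\|\le\sigma t\}\le2\Pr\{\max_h|\zeta_h|\le2t\}\le2\exp\{-n\rho^{1/3}/2\}.$$

By Anderson's inequality, every other ball of radius $\sigma t$ has at most this probability. The process $Z_n$ takes at most $\binom{m+n-1}n\le(2e\rho)^n$ values. Hence, in any coupling,

$$\Pr\{\|Z_n-G_n\|\le\sigma t\}\le2\exp\{n[\log(2e\rho)-\rho^{1/3}/2]\}\le\tfrac12,$$

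provided that $b$ is large enough. Moreover $\sigma t\ge c\sqrt v\,n^{-1/(2v)}$. This proves the lower bound for $\phi$. It also gives $\psi\ge c\sqrt v\,n^{-1/(2v)}$ for all $x\ge1$.

(b) The other term comes from the positivity of the empirical measure, an obstruction studied in [14]. Let $3\le x\le n$, and take a class consisting of one set of probability $x/(20n)$. Then $\sqrt nZ_n\ge-x/20$ always. The variable $\sqrt nG_n$ has variance at least $x/40$. So it falls below $-x/10$ with probability at least $\frac14e^{-0.8x/\pi}>e^{-x}$. Thus $\psi\ge x/(20\sqrt n)$. For $x<3$ the term $x/\sqrt n$ is already covered by (a). ∎

**Remark.** Let the dimension $v_n\ge2$ vary with $n$. By Theorem 3, $\phi(v_n,n)\to0$ if and only if $n^{1/v_n}/v_n\to\infty$. This holds if $v_n\le\log n/\log\log n$. It fails if $v_n\ge(1+\varepsilon)\log n/\log\log n$ for a fixed $\varepsilon>0$.

## 8) Uncountable classes and other measures of size.

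Suppose that a class satisfying (3) has a countable subclass such that each of its members is the pointwise limit of a sequence from the subclass. Apply Theorem 2 to the subclass. By Dudley's bound, each $Y_j$ has uniformly continuous paths for the $L_2(P_j)$ distance, so it extends to the whole class. By dominated convergence the supremum in Theorem 2 is unchanged. The theorem therefore holds for such classes too.

A coupling with $\Pr\{\|Z_n-G_n\|>\varepsilon\}\le\varepsilon$ implies the Prokhorov inequalities for all sets on which the probabilities are defined. For finite classes the converse is Strassen's theorem. Since our lower bounds use finite classes, (1) holds for either definition of the distance.

Le Cam measures a class by an exponent that bounds the growth of the number of its traces. Suppose there are at most $m^v$ traces on any $m\ge2$ points, with $v>1$ real. The packing lemma ([21], Lemma 5.14) then gives (3) with the same $v$, and with $A$ depending only on $v$. In those terms, Theorem 2 replaces his bound $C(v)n^{-1/(8+20v)}\sqrt{\log n}$ by $C(v)n^{-1/(2v)}$.

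Classes of V.C. dimension one satisfy (3) for every $v>1$. Theorem 2 thus gives $\phi(1,n)=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. It does not give the exact order in that case, because the geometric sums of Sections 2 and 4 require $\theta>0$.
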